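# A Sharp Computational Threshold at Unit Loop Gain for Open Quantum Stochastic Systems with Trigonometric Hamiltonian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stable linear quantum stochastic systems, with arbitrarily many modes, whose Hamiltonian is perturbed by a trigonometric polynomial in Weyl quantization form. We ask when the long-time mean square values of such a system can be computed to a prescribed additive accuracy, assuming that its coefficients and nominal relaxation time are polynomially bounded. The answer depends on the peak-to-peak gain of the feedback loop formed by the perturbation. If this gain is at most a fixed $g<1$, a randomized classical algorithm solves the problem in polynomial time, with no assumption of locality, high temperature or proximity to the classical limit. For every fixed $g>1$, the problem is NP-hard. We also show that the robust stability condition of Sichani, Vladimirov and Petersen implies a weaker, spectral form of the small gain condition, and that the problem is BQP-hard on systems satisfying their condition.

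**Keywords:** open quantum stochastic system, Weyl quantization, small gain condition, mean square functional, computational threshold.

## I. INTRODUCTION

Weyl quantization replaces Fourier harmonics with unitary operators. It is therefore a natural language for periodic nonlinearities, such as the energy of a Josephson junction. A network of damped oscillators containing such elements is governed by a nonlinear quantum stochastic differential equation (QSDE) [2]. Its moment equations do not close, and truncating its Hilbert space has a cost exponential in the number of modes.

Robust stability theory responds by bounding the second moments instead of computing them [3], [4]. Sichani, Vladimirov and Petersen [1] obtained such a bound for Weyl perturbations from a linear matrix inequality (LMI), with trigonometric polynomials as their main example. The first-order correction to the invariant state was found in [5]. These results leave open whether the actual mean square performance of a large stable network can be computed efficiently.

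For Weyl perturbations of linear Langevin equations, Maassen [6] proved return to equilibrium under a smallness condition, and Botvich and Maassen [7] bounded the Dyson series by sums over trees. Classical algorithms are available for bosonic observables that stay in small invariant spaces [8] and for certain noisy bosonic circuits [9]. Equilibration under rapid mixing is studied in [10], and the complexity of bosonic Lindbladian fixed points in [11]. For the classical hard-core model, the exact boundary between efficient approximation and NP-hardness is known [12], [13]. We are not aware of such a boundary for the steady states of interacting bosonic networks.

In the present paper, we associate a nonnegative loop gain matrix $\Gamma$ with the perturbation. For systems with polynomially bounded coefficients and nominal relaxation time, we prove the following.

1. If the largest row sum of $\Gamma$ is at most a fixed $g<1$, the long-time mean square values can be approximated in randomized polynomial time (Theorem 1).
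2. If the row sums may be as large as a fixed $g>1$, approximation is NP-hard (Theorem 2).
3. The LMI of [1] forces the spectral radius of $\Gamma$ below one (Lemma 3). Nevertheless, approximation under this LMI is at least as hard as universal quantum computation (Theorem 3).

The algorithm samples perturbation coefficients and resums them by analytic continuation. This strategy is known in numerical physics [14], [15] and in approximate counting [16]. The main new ingredient is a dimension-free bound on the Heisenberg evolution at complex amplitudes, which holds for all times and all the way up to unit gain.

Sections II and III fix the notation and the problem, and Section IV introduces the gain matrix. Sections V–VII construct the algorithm. Sections VIII and IX prove the hardness results. Section X gives an example, and Section XI concludes.

## II. NOTATION

For a bounded operator $T$, we write $\|T\|$ for its operator norm, $\mathrm{Re}\,T:=(T+T^\dagger)/2$ and $\mathrm{Im}\,T:=(T-T^\dagger)/(2i)$. Operator integrals are taken in the strong sense, and $\mathbf E$ is the quantum expectation.

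For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\mathbf r(\cdot)$ is the spectral radius. Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $\|x\|_Q:=\sqrt{x^{\rm T}Qx}$. The symbol $\mathrm{poly}$ stands for a polynomial that may change between occurrences.

A *mode* is a pair $q,p$ with $[q,p]=i$. A *unit mode* has zero nominal Hamiltonian and the coupling operator $q+ip$. Its drift matrix is $-I_2$ and its invariant state is the vacuum. In this state, each of $q(\cdot)$ and $p(\cdot)$, taken alone, is a classical Ornstein–Uhlenbeck process with covariance $\frac12e^{-|t-s|}$.

## III. PERTURBED SYSTEMS AND THE MEAN SQUARE PROBLEM

As in [1], let $X$ be a vector of $n$ system variables with $[X,X^{\rm T}]=2i\Theta$, where $\Theta$ is nonsingular. The coupling to the vacuum fields $W$ is linear. The Hamiltonian is a quadratic form plus

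$$H_1=\sum_{k=1}^d r_k\cos(\lambda_k^{\rm T}X+\phi_k),\qquad r_k>0,\quad \lambda_k\in\mathbb R^n\setminus\{0\}.$$

The resulting QSDE is

$$dX=\Big(AX+\sum_k b_k\sin(\lambda_k^{\rm T}X+\phi_k)\Big)dt+B\,dW,\qquad b_k:=-2r_k\Theta\lambda_k, \tag{1}$$

and $A$ is assumed to be Hurwitz.

Let $X^0$ be the nominal solution, for which $H_1=0$. The initial state is the nominal invariant state. Thus $X^0$ is a stationary zero-mean Gaussian process, and for $t\ge s$,

$$[X^0(t),X^0(s)^{\rm T}]=2ie^{(t-s)A}\Theta,\qquad \mathbf E\,X^0(t)X^0(s)^{\rm T}=e^{(t-s)A}(P_0+i\Theta), \tag{2}$$

where $AP_0+P_0A^{\rm T}+BB^{\rm T}=0$. Put $w_k(t):=\lambda_k^{\rm T}X^0(t)+\phi_k$. For $z\in\mathbb C$, define

$$\dot U_z(t)=-izH(t)U_z(t),\qquad U_z(0)=I,\qquad H(t):=\sum_k r_k\cos w_k(t).$$

Since $H$ is bounded and strongly continuous, $U_z(t)$ is invertible and entire in $z$. The solution of (1) is given by the interaction picture formula $X(t)=U_1(t)^\dagger X^0(t)U_1(t)$. For a real symmetric matrix $\Pi$, let

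$$\Phi_t(u):=\mathbf E\,e^{iu^{\rm T}X(t)},\qquad V_\infty:=\limsup_{t\to\infty}\mathbf E\,X(t)^{\rm T}\Pi X(t).$$

The *mean square problem* is to approximate $V_\infty$, the quantity bounded in [1]. An instance has *size* $N\ge2$ if all dimensions, the number $d$, and the absolute values of all entries of $\Theta,A,B,\Pi,\lambda_k,r_k$ are at most $N$, and

$$\|e^{tA}\|\le Ne^{-t/N},\qquad t\ge0. \tag{3}$$

Running time is measured in $N$. Algorithms may read polynomially many digits of the data, and our reductions produce data whose digits are computable in polynomial time.

The hardness proofs use two observations.

*Mean values.* Append an independent unit mode $q',p'$ with the perturbation $\sin p'$. Then $\mathbf Eq'(t)\to e^{-1/4}$, and $\mathbf E(xq')=\mathbf Ex\,\mathbf Eq'$ for any linear function $x$ of the original variables. Hence long-time mean values reduce to the mean square problem, with an indefinite $\Pi$.

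*Classical driving.* Suppose a nominally independent group of modes enters $H_1$ only through variables that commute with one another at all times. These variables are unaffected by the perturbation, and $U_1$ is a direct integral over their paths. We may therefore condition on these paths and treat them as time-dependent coefficients.

## IV. LOOP GAIN MATRIX

The response of the $j$th cosine argument to the $k$th nonlinearity is $G_{jk}(t):=\lambda_j^{\rm T}e^{tA}b_k$. For $\beta\ge0$, define

$$(\Gamma_\beta)_{jk}:=\int_0^\infty e^{\beta t}|G_{jk}(t)|\,dt,\qquad g_\beta(u):=\sum_k\int_0^\infty e^{\beta t}|u^{\rm T}e^{tA}b_k|\,dt.$$

We call $\Gamma:=\Gamma_0$ the *loop gain matrix*. The peak-to-peak loop gain is $\|\Gamma\|_\infty$. The mode $q',p'$ above adds only a zero row and a zero column to $\Gamma$.

**Lemma 1.** *Let $\xi=u^{\rm T}X^0(t)+\phi$ with real $u,\phi$, and put $S_k(s):=U_z(s)^{-1}\sin(w_k(s))U_z(s)$. Then*

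$$U_z(t)^{-1}\xi\,U_z(t)=\xi+D,\qquad D:=z\sum_k\int_0^t u^{\rm T}e^{(t-s)A}b_k\,S_k(s)\,ds. \tag{4}$$

*Consequently, $U_z(t)^{-1}e^{\pm i\xi}U_z(t)=e^{\pm i(\xi+D)}$.*

*Proof.* By (2), $[\xi,w_k(s)]=2i\theta_k(s)$, where $\theta_k(s)=u^{\rm T}e^{(t-s)A}\Theta\lambda_k$. Hence

$$e^{i\tau\xi}H(s)e^{-i\tau\xi}=\sum_k r_k\cos\big(w_k(s)-2\tau\theta_k(s)\big). \tag{5}$$

This is norm differentiable in $\tau$, uniformly in $s\in[0,t]$. Therefore $U_z(t)$ and its inverse preserve the domain of $\xi$, and Duhamel's formula gives

$$U_z(t)^{-1}[\xi,U_z(t)]=-iz\int_0^tU_z(s)^{-1}[\xi,H(s)]U_z(s)\,ds.$$

Substituting $[\xi,\cos w_k]=-2i\theta_k\sin w_k$ yields (4). The last assertion holds because similar generators have similar groups. ∎

For $z=1$ we have $\|S_k\|\le1$. Thus, for all amplitudes,

$$\big(\mathbf E(u^{\rm T}X(t))^2\big)^{1/2}\le\|u\|_{P_0}+g_0(u). \tag{6}$$

The next lemma is a forgetting estimate in the spirit of [6].

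**Lemma 2.** *Suppose $\Gamma_\beta v\le v$ for some $\beta>0$ and $v\ge\mathbf 1$. Then*

$$|\Phi_t(u)-\Phi_T(u)|\le g_\beta(u)\,e^{-\beta T}\max_kv_k,\qquad t\ge T.$$

*Proof.* Let $X'$ be the solution for which the perturbation is switched on at time $s:=t-T$. By stationarity of $X^0$, the quasi-characteristic function of $X'(t)$ is $\Phi_T$.

Let $e_k(\tau)$ be the norm of the difference between the $k$th sine terms driving $X$ and $X'$. For $\tau<s$, the second term is absent, so $e_k(\tau)\le1\le v_ke^{-\beta(\tau-s)}$.

Self-adjoint operators with a bounded difference satisfy $\|e^{iy}-e^{iy'}\|\le\|y-y'\|$. Hence (4) gives

$$e_j(\tau)\le\sum_k\int_0^\tau|G_{jk}(\tau-\tau')|\,e_k(\tau')\,d\tau',\qquad\tau\ge s.$$

The functions $v_je^{-\beta(\tau-s)}$ satisfy the reverse inequality, so they dominate $e_j$ by Gronwall's lemma. One more application of (4) bounds $\|u^{\rm T}(X(t)-X'(t))\|$ by the asserted quantity, which proves the lemma. ∎

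If $\mathbf r(\Gamma)<1$, the lemma applies with $v=(I-\Gamma)^{-1}\mathbf 1$ and a small $\beta$. The limit $\Phi_\infty$ then exists.

For trigonometric perturbations, the robust stability condition of [1, Example 2] reads

$$A^{\rm T}Q+QA+(\mu+\gamma)Q+\frac1\mu\sum_k\sigma_k\|b_k\|_Q^2\,\lambda_k\lambda_k^{\rm T}\preccurlyeq0, \tag{7}$$

with $Q\succ0$ and $\mu,\gamma>0$. Our $\sigma_k$ is the product $\sigma_k(1+\omega_k)$ of [1]. Every admissible choice satisfies $(\sum_ka_k)^2\le\sum_k\sigma_ka_k^2$ for real $a_k$, and $\sigma_k=2d$ is admissible.

**Lemma 3.** *(a) The LMI (7) implies $\mathbf r(\Gamma)<1$.*

*(b) Suppose $\mu>0$, the matrix $A+\mu I$ is Hurwitz, and $\mathbf r(\Xi)<1$, where*

$$\Xi_{jk}:=\frac{2d}\mu\int_0^\infty e^{2\mu t}G_{jk}(t)^2\,dt.$$

*Then (7) is feasible.*

*Proof.* (a) Put $c_j:=\|b_j\|_Q$, $x(t):=e^{tA}b_k$, $\varrho:=\|x\|_Q$ and $y:=\sum_jc_j|\lambda_j^{\rm T}x|$. By (7),

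$$2\varrho\dot\varrho+(\mu+\gamma)\varrho^2+y^2/\mu\le0.$$

Since $\mu\varrho^2+y^2/\mu\ge2\varrho y$, we obtain $\dot\varrho+\gamma\varrho/2+y\le0$. Integration gives $c^{\rm T}\Gamma_{\gamma/2}\le c^{\rm T}$. Every nonzero entry of $\Gamma$ is strictly smaller than the corresponding entry of $\Gamma_{\gamma/2}$. Thus $c^{\rm T}\Gamma<c^{\rm T}$.

(b) Choose $c>0$ with $c^{\rm T}\Xi<c^{\rm T}$, and set

$$Q:=\int_0^\infty e^{2\mu t}e^{tA^{\rm T}}\Big(\frac{2d}\mu\sum_jc_j\lambda_j\lambda_j^{\rm T}+\epsilon I\Big)e^{tA}\,dt.$$

For small $\epsilon>0$, we have $\|b_k\|_Q^2=(c^{\rm T}\Xi)_k+O(\epsilon)\le c_k$. The Lyapunov equation for $Q$ now gives (7) with $\gamma=\mu$ and $\sigma_k=2d$. ∎

## V. COMPLEX PERTURBATION AMPLITUDES

In Sections V–VII we assume that, for a constant $\chi\ge1$,

$$\mathbf r(\Gamma)<1,\qquad\|(I-\Gamma)^{-1}\|_\infty\le\chi. \tag{8}$$

This implies $\|\Gamma\|_\infty\le\chi-1$. Conversely, $\|\Gamma\|_\infty\le g<1$ implies (8) with $\chi=1/(1-g)$.

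Consider the entire function

$$F(z):=\mathbf E\,U_z(T)^{-1}e^{iu^{\rm T}X^0(T)}U_z(T),$$

which satisfies $F(1)=\Phi_T(u)$. For nonreal $z$, the norm of $U_z(T)$ may grow exponentially with both time and the number of modes. The following lemma shows that this growth cancels in $F$.

**Lemma 4.** *Assume (8), and put $\delta:=1/(5\chi^3)$. Then, for every $T\ge0$,*

$$|F(z)|\le e^{2g_0(u)}\qquad\text{whenever}\quad|\mathrm{Re}\,z|\le1+\delta,\quad|\mathrm{Im}\,z|\le\delta.$$

*Proof.* Let $y$ be self-adjoint, and let $E$ be bounded and self-adjoint. The Dyson expansions of $e^{\pm i(y+\zeta E)}$ show that

$$\sin(y+\zeta E)=\sum_{m\ge0}\zeta^mK_m,\qquad\|K_m\|\le\|E\|^m/m!.$$

The sum is self-adjoint for real $\zeta$, so every $K_m$ is self-adjoint. At $\zeta=i$, the even terms form the real part and the odd terms form the imaginary part. Hence

$$\|\mathrm{Re}\sin(y+iE)\|\le\cosh\|E\|,\qquad\|\mathrm{Im}\sin(y+iE)\|\le\sinh\|E\|. \tag{9}$$

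The same expansion gives $\|e^{i(y+iE)}\|\le e^{\|E\|}$.

Let $D_j(t)$ be the operator $D$ in (4) for $\xi=w_j(t)$, and put $\eta_j(t):=\|\mathrm{Im}\,D_j(t)\|$. These functions are continuous and vanish at $t=0$. By Lemma 1, $S_k=\sin(w_k+D_k)$. Applying (9) with $y=w_k+\mathrm{Re}\,D_k$ gives

$$\|\mathrm{Im}(zS_k(s))\|\le(1+\delta)\sinh\eta_k(s)+\delta\cosh\eta_k(s). \tag{10}$$

Let $v:=(I-\Gamma)^{-1}\mathbf 1$. Then $1\le v_k\le\chi$ and $\Gamma v=v-\mathbf 1\le(1-1/\chi)v$. We claim that $\eta_k(t)<v_k/\chi^2$ for all $k$ and $t$.

Suppose not, and let $t$ be the first time at which equality occurs. On $[0,1]$ we have $\sinh x\le x(1+x^2/5)$ and $\cosh x\le2$. For $s\le t$, the right-hand side of (10) is therefore at most

$$\frac{v_k}{\chi^2}\Big(\Big(1+\frac1{5\chi}\Big)^2+\frac2{5\chi}\Big)\le\frac{v_k}{\chi^2}\Big(1+\frac1\chi\Big). \tag{11}$$

The kernels in (4) are real. Thus, for every $j$,

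$$\eta_j(t)\le\frac{1+1/\chi}{\chi^2}(\Gamma v)_j\le\Big(1-\frac1{\chi^2}\Big)\frac{v_j}{\chi^2},$$

a contradiction.

The bound (11) therefore holds at all times, and it does not exceed $2$. For $\xi=u^{\rm T}X^0(T)$, this gives $\|\mathrm{Im}\,D\|\le2g_0(u)$. Hence $|F(z)|\le\|e^{i(\xi+D)}\|\le e^{2g_0(u)}$. ∎

## VI. SAMPLING THE PERTURBATION COEFFICIENTS

Write $F(z)=\sum_mF_mz^m$. We now turn the tree bound of [7] into a sampling procedure.

**Lemma 5.** *Assume (8), $|u|\le N^2$ and $g_0(u)\le\chi$. There is an unbiased estimator of $F_m$ whose modulus is at most $(e(\chi+1))^m$. It can be sampled classically, with numerical bias at most $\epsilon$, in time polynomial in $N$, $T$, $m$ and $\log(1/\epsilon)$.*

*Proof.* The coefficient $F_0$ is explicit, so let $m\ge1$. Introduce an index $0$ by $w_0(t):=u^{\rm T}X^0(t)$ and $G_{0k}(t):=u^{\rm T}e^{tA}b_k$. Extend all the kernels $G_{jk}$ by zero to $t\le0$.

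If $[\xi,w]=2i\theta$, the Weyl relations give

$$i[\cos w,e^{i\xi}]=-\sin\theta\sum_{\sigma=\pm1}\sigma e^{i(\xi+\sigma w)}.$$

Apply this repeatedly to the commutator Dyson series for $F$, in which the latest time is innermost, and then symmetrize in time. With $(k_0,t_0,\sigma_0):=(0,T,1)$, the result is

$$F_m=\frac1{m!\,2^m}\sum_{k_1,\dots,k_m}\ \sum_{\sigma_1,\dots,\sigma_m}\int_{[0,T]^m}\Big(\prod_{l=1}^ma_l\Big)\,\mathbf E\exp\Big(i\sum_{p=0}^m\sigma_pw_{k_p}(t_p)\Big)\,dt_1\cdots dt_m, \tag{12}$$

where

$$a_l:=2r_{k_l}\sigma_l\sin\Big(\frac1{2r_{k_l}}\sum_{p=0}^m\sigma_pG_{k_pk_l}(t_p-t_l)\Big).$$

The Gaussian expectation in (12) is explicit by (2) and has modulus at most one. Also, $|a_l|\le\sum_p|G_{k_pk_l}(t_p-t_l)|$.

By (3), the kernels have Lipschitz constants $\mathrm{poly}(N)$ on $(0,T]$. On a grid of polynomial size, we can therefore tabulate positive step functions $\widehat G_{jk}\ge|G_{jk}|$ on $(0,T]$ such that

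$$\sum_k\int_0^T\widehat G_{jk}(t)\,dt=\chi+1,\qquad j=0,\dots,d.$$

Set them to zero outside $(0,T]$.

Draw a uniform labelled tree on $\{0,\dots,m\}$, rooted at $0$, using its Prüfer code. Working down from the root, give each child of a vertex marked $(j,t)$ the mark $(k,t-\tau)$ with density $\widehat G_{jk}(\tau)/(\chi+1)$. Draw the signs uniformly.

Any assignment of a strictly later parent to each nonroot vertex forms a tree. By Cayley's formula, the joint density of the marks is thus

$$\frac1{(m+1)^{m-1}(\chi+1)^m}\prod_{l=1}^m\sum_{p=0}^m\widehat G_{k_pk_l}(t_p-t_l).$$

Return zero if some $t_l<0$. Otherwise, return the integrand of (12) divided by $m!$ and by this density. The estimator is unbiased, and its modulus is at most

$$\frac{(m+1)^{m-1}}{m!}(\chi+1)^m\le(e(\chi+1))^m.$$

Away from coincident times and grid boundaries, its derivatives are bounded by the exponential of a polynomial. Polynomially many bits therefore suffice for the stated bias. ∎

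## VII. POLYNOMIAL TIME BELOW UNIT GAIN

**Theorem 1.** *For every fixed $\chi$, there is a randomized classical algorithm with the following property. Given $\epsilon\in(0,1)$ and an instance of size $N$ satisfying (8), it returns $V_\infty$ to within $\epsilon$, with probability at least $2/3$, in time polynomial in $N$ and $1/\epsilon$. In particular, this holds for all instances with $\|\Gamma\|_\infty\le g$, for every fixed $g<1$.*

*Proof.* We first approximate $\Phi_\infty(u)$ for $u$ as in Lemma 5.

By (3), $\|\Gamma_\beta-\Gamma\|_\infty\le\beta\,\mathrm{poly}(N)$ for $\beta\le1/(2N)$. Since $v=(I-\Gamma)^{-1}\mathbf 1$ satisfies $\Gamma v=v-\mathbf 1$, Lemma 2 applies with $\beta=1/\mathrm{poly}(N)$. It is therefore enough to approximate $F(1)=\Phi_T(u)$ for some $T=\mathrm{poly}(N)\log(N/\epsilon)$.

With $\delta$ from Lemma 4, put

$$\varphi(\zeta):=-\frac\delta2\ln(1-a\zeta),\qquad a:=1-e^{-2/\delta},\qquad R:=\frac{1+a}{2a}>1.$$

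For $|\zeta|\le R$, the number $1-a\zeta$ has positive real part and modulus in $[(1-a)/2,2]$. Hence $\varphi$ maps this disc into the rectangle of Lemma 4. Also, $\varphi(0)=0$ and $\varphi(1)=1$.

By Cauchy's estimates, the Taylor polynomial of $F\circ\varphi$ of degree $M$, evaluated at $1$, differs from $F(1)$ by at most $e^{2\chi}R^{-M}/(R-1)$. Thus $M=O_\chi(\log(2/\epsilon))$ suffices.

The value of this polynomial is $\sum_{m\le M}c_mF_m$, where $c_m$ is the sum of the Taylor coefficients of $\varphi^m$ up to degree $M$. These coefficients are nonnegative, so $0\le c_m\le1$. By Lemma 5 and Hoeffding's inequality, the sum can be estimated to within $\epsilon$ from

$$O\big(M^3\epsilon^{-2}(e(\chi+1))^{2M}\big)=\mathrm{poly}(1/\epsilon)$$

samples. Repetition makes the failure probability exponentially small.

We now recover $P(t):=\mathrm{Re}\,\mathbf E\,XX^{\rm T}$. The moment equation in the proof of [1, Lemma 2] takes the form

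$$\dot P=AP+PA^{\rm T}+BB^{\rm T}+C+C^{\rm T},\qquad C(t):=-\sum_k\mathrm{Re}\big(e^{i\phi_k}\nabla\Phi_t(\lambda_k)\big)b_k^{\rm T}. \tag{13}$$

The Weyl relations also give

$$\partial_{u_j}^2e^{iu^{\rm T}X}=-\big(X_j+(\Theta u)_j\big)\,e^{iu^{\rm T}X}\,\big(X_j-(\Theta u)_j\big).$$

By (6), it follows that $|\partial_{u_j}^2\Phi_t(u)|\le\mathrm{poly}(N)$ for $|u|\le N^2$, uniformly in $t$. A finite difference with step $h$ thus approximates $\partial_{u_j}\Phi_t(\lambda_k)$ to within $h\,\mathrm{poly}(N)$. In particular, $C(t)$ converges, and so does $P(t)$.

Since $g_0(\lambda_k)\le\chi-1$, the points used in these finite differences satisfy $g_0(u)\le\chi$ for $h=\epsilon/\mathrm{poly}(N)$. The first part of the proof therefore computes $C(\infty)$ to accuracy $\epsilon/\mathrm{poly}(N)$. Finally, solve the algebraic Lyapunov equation obtained from (13). Its solution operator has norm at most $N^3$ by (3), and $V_\infty=\mathrm{Tr}(\Pi P(\infty))$. ∎

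Note that the tree bound alone guarantees convergence of the perturbation series only for gains below $1/e$. Lemma 4 covers the rest of the interval up to $1$.

## VIII. NP-HARDNESS ABOVE UNIT GAIN

Just above unit gain, a single mode can store a bit for an exponentially long time. We will use this bit to record a rare event. Auxiliary symbols in this section and the next are local.

Take a mode $\hat q,\hat p$ with photon loss rate $1+\kappa$ and nominal Hamiltonian $\frac{\kappa-1}4(\hat q\hat p+\hat p\hat q)$. Its drift matrix is $\mathrm{diag}(-1,-\kappa)$. Put $x:=s\hat q$ and $p:=s\hat p$, where

$$0<\delta\le1,\qquad\kappa:=6/\delta,\qquad0<s\le\delta/(1+\kappa).$$

Then $[x,p]=is^2$, and the nominal variances of $x$ and $p$ are $s^2(1+\kappa)/4$ and $s^2(1+\kappa)/(4\kappa)$. Perturb the Hamiltonian by the Weyl quantization of

$$s^{-2}h_t(x)\sin p,\qquad h_t(x):=a\sin x+f(t), \tag{14}$$

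where $a>0$, $f$ is continuous, and $a+|f|\le2$. The next lemma compares this mode with the classical equation $\dot y=h_t(y)-y$.

**Lemma 6.** *We have $\mathbf Ex(t)^2\le9$. For a piecewise linear curve $y(t)$, put*

$$\psi(t):=\mathbf E\tanh\frac{x(t)-y(t)}s,\qquad\tau:=\frac{60}se^{-\delta/(2s)}.$$

*Then $\dot\psi\ge-\tau$ whenever $\dot y\le h_t(y)-y-9\delta$, and $\dot\psi\le\tau$ whenever $\dot y\ge h_t(y)-y+9\delta$.*

*Proof.* The moment bound follows as in (6).

We first localize $p$ by a Combes–Thomas argument [17]. Let $\Psi$ be a purification of the initial system-field state. Continue (5) analytically in its parameter, with $\xi=p^0(t)$. Only the two cosines of $x\pm p$ are affected, and their total amplitude is $a/s^2$. Since $\|\mathrm{Im}\cos(w+i\theta)\|\le\sinh|\theta|$,

$$\big\|e^{\pm p^0(t)/s}U_1(t)e^{\mp p^0(t)/s}\big\|\le\exp\Big(\frac a{s^2}\int_0^\infty\sinh(se^{-\kappa t'})\,dt'\Big)\le e^{3/(s\kappa)}.$$

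The Gaussian vector $\Psi$ is entire for $p^0(t)$, and $\|e^{\pm p^0(t)/s}\Psi\|\le e^{1/2}$. The state $\rho$ of the mode at time $t$ therefore satisfies

$$\|1_{|p|>\delta}\,\rho^{1/2}\|_2\le4e^{-\delta/(2s)},$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Now let

$$S:=\operatorname{sech}\frac{x-y}s=\frac12\int_{\mathbb R}e^{ik(x-y)/s}\operatorname{sech}\frac{\pi k}2\,dk.$$

This is an average of unitary operators, and the one indexed by $k$ shifts $p$ by $ks$. Splitting the integral at $|k|=\delta/s$ gives

$$\|1_{|p|>2\delta}\,S\rho^{1/2}\|_2\le6e^{-\delta/(2s)}. \tag{15}$$

Put $J:=\mathrm{Re}(e^{ip/2}h_t(x)e^{ip/2})$. The quantization of (14) is $s^{-2}\mathrm{Im}(e^{ip/2}h_t(x)e^{ip/2})$, and $e^{ip/2}$ shifts $x$ by $s^2/2$. We use the identity

$$\tanh(\theta+s/2)-\tanh(\theta-s/2)=\sinh s\,\operatorname{sech}(\theta+s/2)\operatorname{sech}(\theta-s/2),$$

familiar from the theory of positive commutators [18]. Together with the nominal generator $-x\partial_x+\frac{s^2(1+\kappa)}4\partial_x^2$, it gives the exact formula

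$$s\dot\psi=\mathbf E\,S\Big(-\dot y-x-\frac{s(1+\kappa)}2\tanh\frac{x-y}s+\frac{\sinh s}sJ\Big)S. \tag{16}$$

By (15), $\|(e^{\pm ip/2}-1)S\rho^{1/2}\|_2\le\delta\|S\rho^{1/2}\|_2+12e^{-\delta/(2s)}$. Since $|h_t|\le2$, it follows that

$$|\mathbf E\,S(J-h_t(x))S|\le4\delta\,\mathbf ES^2+48e^{-\delta/(2s)}.$$

The function $h_t(x)-x$ is $3$-Lipschitz. Replacing its argument by $y$ in (16) therefore costs at most $3\delta\,\mathbf ES^2+12e^{-\delta/s}$. Dropping the $\tanh$ term and replacing $\sinh(s)/s$ by $1$ costs at most $2\delta\,\mathbf ES^2$. Altogether,

$$\big|s\dot\psi-(h_t(y)-y-\dot y)\,\mathbf ES^2\big|\le9\delta\,\mathbf ES^2+60e^{-\delta/(2s)},$$

which proves both assertions. ∎

**Theorem 2.** *For every fixed $g>1$, it is NP-hard to distinguish $V_\infty\ge1$ from $V_\infty\le-1$ on instances with $\|\Gamma\|_\infty\le g$.*

*Proof.* We may assume $g\le2$. For $a\in(1,2]$, put $x_c:=\arccos(1/a)$ and $f_c:=a\sin x_c-x_c>0$. Then

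$$a\sin y-y\ge-f_c\quad(y\le x_c),\qquad a\sin y-y\le f_c\quad(y\ge-x_c). \tag{17}$$

Since $f_c\to0$ as $a\downarrow1$, we can fix a rational $a>1$ with $a+6f_c\le g$.

*Construction.* Given a 3SAT formula with $K$ variables and $M$ clauses, take unit modes with positions $q_0,\dots,q_K$. Let $E(q)$ be the expected fraction of violated clauses when the $i$th variable is independently set to true with probability $(1+\sin q_i)/2$.

This is a trigonometric polynomial with $O(M)$ terms, and its Fourier coefficients have absolute sum at most one. If the formula is unsatisfiable, then $E\ge1/M$ everywhere. Otherwise, $E$ vanishes at some $q^*\in\{\pm\pi/2\}^K$.

Use the perturbation (14) with

$$f:=f_c\Big(1+\frac1{2M}-E(q)-3\sin^2\frac{q_0}\Lambda\Big),\qquad\Delta:=\frac{f_c}{8M},\qquad\delta:=\frac\Delta9.$$

The parameters $\Lambda\ge5\sqrt M$ and $s$ will be chosen below. The $q_i$ are classical driving processes, so Lemma 6 applies conditionally on their paths.

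*Gain.* The responses of either argument $x\pm p$ to the two cosines of $x\pm p$ have absolute values $\frac a2(e^{-t}\pm e^{-\kappa t})$. Their integrals sum to $a$. The terms of $s^{-2}f\sin p$ contribute at most $6f_c$ to these two rows. Every other argument involves only $p$ and the $q_i$, and its row sum is at most $a/\kappa$. Hence $\|\Gamma\|_\infty\le g$.

*Switching.* Fix a small constant $\eta>0$. By the moment bound in Lemma 6, there is a constant $y_0$ such that, at any time, $\psi\ge1-\eta$ for $y=-y_0$ and $\psi\le-1+\eta$ for $y=y_0$.

Call a time interval of length $T_0:=(y_0+x_c)/\Delta$ a *setting window* if $f\ge f_c+2\Delta$ on it, and a *resetting window* if $f\le-f_c-2\Delta$ on it.

During a setting window, let $y$ rise from $-y_0$ to $x_c$ with speed $\Delta$, and keep $y=x_c$ afterwards. By (17), the first condition of Lemma 6 holds during the window and for as long afterwards as $f\ge-f_c+\Delta$. If the total elapsed time is at most $\eta/\tau$, then $\psi\ge1-2\eta$. Hence $x>x_c$ with conditional probability at least $1-2\eta$.

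Symmetrically, after a resetting window, $x<-x_c$ with that probability, for as long as $f\le f_c-\Delta$ and within the same time limit.

*Occurrence of windows.* We use three standard facts about the processes $q_i$.

- The probability of staying within distance $\varrho\le1$ of a point $b$ for a time $T_0\ge1$ is at least $\exp(-CT_0(b^2+\varrho^{-2}))$. This follows from Girsanov's theorem and the Brownian small ball estimate.
- An event of probability $\pi_0$ on one window occurs in at least one of $m$ windows separated by unit gaps, except with probability $O(1/(m\pi_0))$. This follows from the spectral gap and Chebyshev's inequality.
- The probability that $|q_0|$ exceeds $\Lambda/2$ during a time $T\ge1$ is $O(Te^{-c\Lambda^2})$.

Suppose the formula is satisfiable. The conditions $|q_0|\le1$ and $\max_{i\ge1}|q_i-q_i^*|\le1/(12M)$ imply $f\ge f_c+2\Delta$. Thus there is a time $T_1=\exp(\mathrm{poly}(K,M))$, independent of $\Lambda$, such that $[t-T_1,t]$ contains a setting window with probability at least $1-\eta/2$.

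Choose $\Lambda=\mathrm{poly}(K,M)$ so that $|q_0|\le\Lambda/2$ throughout this interval with probability at least $1-\eta/2$. On that event, $f\ge-3f_c/4\ge-f_c+\Delta$.

Suppose instead that the formula is unsatisfiable. Then $f\le f_c-4\Delta$ at all times. Moreover, $|q_0-\pi\Lambda/2|\le1$ implies $f\le-f_c-2\Delta$. So $[t-T_2,t]$ contains a resetting window with probability at least $1-\eta$, for some $T_2=\exp(\mathrm{poly}(K,M))$.

Finally, choose $s=1/\mathrm{poly}(K,M)$ so that $\tau\max(T_1,T_2)\le\eta$. For all large $t$, with probability at least $1-3\eta$, we have $x(t)>x_c$ in the satisfiable case and $x(t)<-x_c$ in the unsatisfiable case.

Since $\mathbf Ex^2\le9$, a sufficiently small $\eta$ gives $\mathbf Ex(t)\ge x_c/2$ and $\mathbf Ex(t)\le-x_c/2$, respectively. The reduction of mean values in Section III and a rescaling of $\Pi$ complete the proof. All data have polynomial size. ∎

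## IX. BQP-HARDNESS UNDER THE MATRIX INEQUALITY

In view of Lemma 3(a), one might expect the LMI (7) alone to make the problem tractable. We will show that a time-invariant system satisfying (7) can run a quantum circuit in its steady state.

Consider a circuit of $L\ge2$ gates on at most $L$ qubits, initially in $|0\cdots0\rangle$. The $l$th gate is $e^{-i\alpha_l\mathsf P_l}$, where $|\alpha_l|\le\pi$ and $\mathsf P_l$ is one of the Pauli operators $\mathsf Z_i$, $\mathsf X_i$, $\mathsf Z_i\mathsf Z_j$. Let $\zeta$ be the final expectation of $\mathsf P_{L+1}:=\mathsf Z_1$. Distinguishing $\zeta\ge0.9$ from $\zeta\le-0.9$ is BQP-hard.

The next lemma uses the modular encoding of a qubit in an oscillator [19], [20].

**Lemma 7.** *One can construct in polynomial time real trigonometric polynomials $P_1,\dots,P_{L+1}$ in $L$ modes with the following properties. Each is bounded by one and depends on positions only or on momenta only. The number of its terms, its amplitudes and its frequencies are at most $\mathrm{poly}(L)$. The expectation of $P_{L+1}$ in the state*

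$$e^{-i\alpha_LP_L}\cdots e^{-i\alpha_1P_1}|\mathrm{vac}\rangle$$

*is within $0.1$ of $\zeta$.*

*Proof.* Let $\eta:=c/L$ with a small constant $c$. The operators $\cos(\eta q_i)$ and $\cos(\pi p_i/\eta)$ anticommute and have trivial kernels. Their signs are therefore anticommuting involutions, which we take as $\mathsf Z_i$ and $\mathsf X_i$. Their absolute values commute with all these operators.

Replace the sign function by an odd polynomial of degree $\mathrm{poly}(L)$ that is bounded by one on $[-1,1]$ and is within $\eta$ of the sign outside $(-\eta,\eta)$. This defines the $P_l$. On the invariant subspace where all the cosines have absolute value at least $\eta$, each gate changes by $O(\eta)$ in norm.

In the vacuum, each of the events $\cos(\eta q_i)<\eta$ and $|\cos(\pi p_i/\eta)|<\eta$ has probability $O(\eta)$. The vacuum is thus within $O(\sqrt c)$ both of this subspace and of the joint $+1$ eigenspace of the $\mathsf Z_i$. The total error is $O(\sqrt c)$. ∎

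**Theorem 3.** *It is BQP-hard to distinguish $V_\infty\ge1$ from $V_\infty\le-1$ on instances for which the LMI (7) is feasible.*

*Proof.* We place the gates along delay lines, so that their influence is almost one-directional, and trigger them with a classical clock. Let $\ell$ be a perfect cube and a sufficiently high fixed power of $L$. Put $D:=\ell^{2/3}$ and $T:=\ell^2$. The constants $c,C>0$ below do not depend on the chosen power.

*Delay lines.* For each mode of Lemma 7, take a cascade of $2\ell+1$ cavities driven by its own vacuum field $\mathcal B$:

$$da_j=-\Big(a_j+2\sum_{j'<j}a_{j'}\Big)dt-\sqrt2\,d\mathcal B.$$

This system is passive, and its drift matrix is $-I$ plus a nilpotent matrix of norm $O(\ell)$. Hence it satisfies (3) with $N=\mathrm{poly}(\ell)$. The impulse responses of its cavities are orthonormal Laguerre functions, which span the functions $t^ke^{-t}$ with $k\le2\ell$.

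For $l=0,\dots,L+1$, let $\varphi_l(t)\propto t^{\ell+lD}e^{-t}1_{t>0}$ be normalized in $L^2$. In the stationary regime, the field quadratures of the temporal mode $\varphi_l(t-\cdot)$ are fixed linear combinations of the entries of $X^0(t)$. Let $\widetilde P_l$ be $P_l$ evaluated at these combinations.

The function $\varphi_l^2$ is a gamma density. By Chernoff's bound, its mass outside $|t-\ell-lD|\le D/2$ is at most $e^{-c\ell^{1/3}}$, and its mass beyond any $t\ge10\ell$ is at most $e^{-t/2}$. Expanding $\ln\varphi_l$ within distance $\ell^{0.55}$ of its maximum, and bounding the remaining tails in the same way, gives

$$\|\varphi_l(\cdot+lD+\tau)-\varphi_0\|_{L^2}=O(L\ell^{-1/5}),\qquad|\tau|\le1. \tag{18}$$

*Clock.* Take two further modes with Hamiltonian $\omega(q_1p_2-q_2p_1)$ and photon loss rate $2\nu$, where $\omega:=\pi/T$ and $\nu:=T^{-30}$. Then $Y:=q_1+iq_2$ is a classical complex Ornstein–Uhlenbeck process with drift $(i\omega-\nu)Y$ and unit variance.

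Define the clock reading $\vartheta(Y):=\arg(Y)/\omega\in(-T,T]$ and the pulse $\mathsf t(x):=\max(0,1-|x|)$. Fejér approximation of a Lipschitz periodic extension gives trigonometric polynomials $0\le f_l\le1$ in $q_1,q_2$, of size $\mathrm{poly}(\ell)$, such that

$$|f_l(Y)-\mathsf t(\vartheta(Y)-lD)|\le T^{-4}\qquad\text{for}\quad T^{-1}\le|Y|\le T.$$

Add a unit mode $q_*,p_*$ for readout, and set

$$H_1:=\sum_{l=1}^L\alpha_lf_l(Y)\widetilde P_l+\sin(p_*)f_{L+1}(Y)\widetilde P_{L+1}.$$

This is a trigonometric polynomial of size at most $\ell^C$. We refer to the terms containing $\widetilde P_l$ as stage $l$.

*Feasibility of the LMI.* The classical variables $Y$ and $p_*$ do not contribute to $G_{jk}$. If $j$ and $k$ belong to the same stage, then $G_{jk}=0$, because field quadratures of the same type commute at all times. For stages $l$ and $l'$, respectively,

$$|G_{jk}(t)|\le\ell^C\int\varphi_l(t+\tau)\varphi_{l'}(\tau)\,d\tau.$$

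The integral is always at most one, and it is at most $e^{-t/4}$ for $t\ge10\ell$. For $l<l'$, splitting it midway between the two maxima bounds it by $2e^{-c\ell^{1/3}/2}$.

Take $\beta:=1/\ell$ and $\mu:=\nu/2$, and adjust $c,C$. In each row of $\Gamma_\beta$, and of the matrix $\Xi$ in Lemma 3, the entries with $l'<l$ then sum to at most $\ell^C$. The remaining entries sum to at most $\ell^Ce^{-c\ell^{1/3}}$.

Put $v_j:=(4\ell^C)^l$ on stage $l$. Since $\ell^{1/3}$ is much larger than $L\log\ell$, we obtain

$$\Gamma_\beta v\le v/2,\qquad\Xi v\le v/2. \tag{19}$$

The matrix $A+\mu I$ is Hurwitz, so (7) is feasible by Lemma 3(b).

*Readout.* The readout mode satisfies

$$\frac d{dt}\mathbf Eq_*=-\mathbf Eq_*+\mathbf E\,O,\qquad O:=\cos(p_*)f_{L+1}(Y)\widetilde P_{L+1}.$$

The operator $O$ has the same frequencies as stage $L+1$. By (19) and Lemma 2, $\mathbf E\,O(t)$ has a limit, which differs from $\mathbf E\,O(T)$ by at most $\ell^{O(L)}e^{-\ell}$. It remains to evaluate $\mathbf E\,O(T)$.

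Condition on the paths of $Y$ and $p_*$. Except with probability $O(T^{-2})$,

$$\frac2T\le|Y(T)|\le\frac T2,\qquad\sup_{0\le t\le T}|Y(t)-e^{i\omega(t-T)}Y(T)|\le T^{-10}.$$

On this event, put $t_0:=T-\vartheta(Y(T))$. Up to an error $T^{-4}$, only paths with $|T-t_0-(L+1)D|\le1$ contribute to $\mathbf E\,O(T)$. For these paths,

$$f_l(Y(t))=\mathsf t(t-t_0-lD)+O(T^{-4}),\qquad0\le t\le T.$$

Compare $U_1$ with a reference evolution in which the pulses are exactly $\mathsf t(t-t_0-lD)$ and every $P_l$ acts on the single temporal mode $\varphi_0(t_0-\cdot)$. The pulses are disjoint and have unit area, so this evolution applies the gates of Lemma 7 in order. Its last stage commutes with $P_{L+1}$.

Each gate changes the quadratures by bounded operators of norm $\mathrm{poly}(L)$. Hence every reference state $\Psi$ satisfies $\|(\mathcal N+1)^{1/2}\Psi\|\le\mathrm{poly}(L)$, where $\mathcal N$ is the photon number. A field quadrature with test function $\varphi$ satisfies

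$$\|q(\varphi)\Psi\|\le\sqrt2\,\|\varphi\|_{L^2}\|(\mathcal N+1)^{1/2}\Psi\|,$$

and likewise for $p(\varphi)$. By (18), replacing the actual temporal mode by the reference mode during a pulse therefore changes $P_l\Psi$ by at most $\mathrm{poly}(L)\ell^{-1/5}$.

Duhamel's formula now shows that the conditional expectation of $\widetilde P_{L+1}$ at time $T$ is within $0.2$ of $\zeta$. The clock reading is uniform on $(-T,T]$, and $\mathbf E\cos p_*=e^{-1/4}$. Consequently,

$$\Big|2T\lim_{t\to\infty}\mathbf Eq_*(t)-e^{-1/4}\zeta\Big|\le0.2+O(T^{-1}).$$

The reduction of mean values in Section III preserves (19). Applying it and rescaling $\Pi$ by a factor of order $T$ completes the proof. ∎

Note that the weights in (19) grow exponentially along the lines, and no uniform bound (8) is available for these instances. Unless BQP equals BPP, the second condition in (8) cannot be dropped from Theorem 1.

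## X. ILLUSTRATIVE EXAMPLE

Consider any number of cavities, each with photon loss rate $2\gamma$, and the Hamiltonian

$$H=\sum_{j,k}h_{jk}a_j^\dagger a_k+r\sum_j\cos(\lambda q_j+\phi_j),$$

where $h$ is Hermitian. Suppose $h_*:=\max_j\sum_{k\ne j}|h_{jk}|<\gamma$. We have $|G_{jk}(t)|\le r\lambda^2e^{-\gamma t}|(e^{-ith})_{jk}|$ and $\|e^{-ith}\|_\infty\le e^{h_*t}$. Therefore

$$\|\Gamma\|_\infty\le\frac{r\lambda^2}{\gamma-h_*}.$$

Theorem 1 applies whenever this ratio is at most a fixed $g<1$. The condition does not involve the number of cavities, their detunings or the geometry of the couplings. It also allows $\lambda$ to be of order one or larger, in which case the vacuum fluctuations sample a substantial part of the cosine period.

## XI. CONCLUSION

For stable linear quantum systems with trigonometric Hamiltonian perturbations and polynomially bounded data, unit peak-to-peak loop gain is a computational threshold. The long-time mean square problem has a randomized polynomial-time solution for every fixed gain bound below one, and it is NP-hard for every fixed bound above one. The robust stability LMI of [1] guarantees convergence, but it still admits steady states that encode universal quantum computation.

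The case $g=1$ remains open. The exponent in Theorem 1 grows very rapidly as $g\uparrow1$, so the algorithm is not claimed to be practical near the threshold. The results concern expectation values and do not address sampling of measurement outcomes.
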